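# Learning a Bayesian network and its variables from likelihood values alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial-time algorithm is given that recovers a discrete Bayesian network from the probabilities of polynomially many sampled states, without seeing the states or being told what the variables are. It applies to every network whose conditional probability tables have bounded size. It succeeds with high probability for Lebesgue-random parameters, and it needs each log-probability to polynomially many bits. The graph is recovered up to names, Markov equivalence and the merging of twin variables. After one graph isomorphism computation, every state can be decoded from its probability, up to a symmetry of the model.

## 1 INTRODUCTION

Meek (1995) proved that, for any directed acyclic graph and any finite state spaces, almost every choice of parameters gives a faithful distribution. Boeken et al. (2024) have carried the result to much wider classes of distributions. Its main use is to justify learning a graph from a distribution, and two difficulties remain in that use. Near violations of faithfulness can be common even though exact violations are not (Uhler et al. 2013). More basically, the learner must be given the right variables. If each state $x$ is presented only through an unknown encoding $g(x)$, the learner does not know which independences to test. Recovering the variables along with the graph is the problem of causal representation learning (Schölkopf et al. 2021). For continuous variables it cannot be solved without further assumptions (Locatello et al. 2019).

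Earlier work on the discrete problem is of two broad kinds. The first constrains the way in which the hidden variables are measured, or uses data from several domains (Kivva et al. 2021, Lee and Gu 2025, Zhang et al. 2026, Garg et al. 2026). The second allows an arbitrary relabeling of the joint states and works with the entire probability table. Painsky et al. (2016) search for relabelings that make the variables independent. Sei et al. (2009) describe the relabelings that preserve a log-linear model, under conditions on the numbers of states. Duarte et al. (2021) give a complete invariant for a class of models that includes Bayesian networks. These methods make no assumption about the encoding, but the table has at least $2^n$ entries for $n$ variables.

In this paper I show that, for tables of bounded size and typical parameters, polynomially many entries are enough and can be used in polynomial time. The learner receives the log-likelihoods of a random sample, to high precision, and nothing else. It returns the graph and, after one graph isomorphism computation, a decoder that turns the likelihood of any state into values of the variables. An injective encoding does not change likelihoods, so the result holds for every such encoding. Access to probabilities as well as samples is a strong assumption (see Canonne and Rubinfeld 2014), but encoded samples alone would have to be exponentially numerous.

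The proof has three steps. The first uses lattice reduction in the manner of Lagarias and Odlyzko (1985) and Andoni et al. (2017). The second extracts the events of the network from a linear space given in an unknown basis. The third recognizes the sinks of the network by a test that tolerates near violations of faithfulness.

## 2 LEARNING FROM LIKELIHOOD VALUES

A *network* $G$ is a directed acyclic graph on a set $V$, with a state space $\{0,\dots,r_v-1\}$, $r_v\ge2$, at each vertex. Its joint state space is $\Omega$. Write $pa(v)$ for the parents of $v$ and $fa(v)=pa(v)\cup\{v\}$ for its family. The model $\mathcal M(G)$ consists of the strictly positive distributions

$$P(x)=\prod_{v\in V}\theta_v(x_v\mid x_{pa(v)}).$$

The network is **$R$-bounded** if every table $\theta_v$ has at most $R$ entries. There is no restriction on out-degree, depth or treewidth.

Random parameters $\theta$ are **$\kappa$-smooth** if the rows $\theta_v(\cdot\mid a)$ are independent and each has density at most $\kappa$ with respect to the uniform distribution on its simplex. The case $\kappa=1$ is the Lebesgue measure of Meek's theorem, normalized. Larger $\kappa$ allows small random perturbations of arbitrary tables.

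An **unlabeled sample** of size $m$ and precision $\beta$ is a list of numbers $\ell_1,\dots,\ell_m$ with

$$|\ell_i-\log P(X^i)-c_0|\le 2^{-\beta}.$$

Here $X^1,\dots,X^m$ are independent draws from $P$ that are not revealed. The errors are arbitrary. The constant $c_0$, with $|c_0|\le2^\beta$, is unknown, so the likelihood need not be normalized.

Some features of $G$ cannot show in such data. Two vertices are *twins* if, in some Markov equivalent graph, they are adjacent and otherwise have the same parents and children. Twins behave as one variable with more states. A **reduction** of $G$ is a network $H$ with one vertex for each class of twins, having as many states as the class has joint states, such that expanding each vertex into a complete graph on its class gives a graph Markov equivalent to $G$. Reductions exist (Lemma 6). If $G$ has no twins, a reduction is a Markov equivalent network with renamed vertices.

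A **recoding** from $G$ to $H$ is a bijection between their joint state spaces that carries $\mathcal M(G)$ onto $\mathcal M(H)$. A distribution and its image under a recoding produce the same unlabeled samples.

Throughout, $R$ is fixed and $0<\delta\le1/2$. "Polynomial" means polynomial in $n\kappa/\delta$, with degree and coefficients depending only on $R$.

**Theorem 1 (Structure)** *There are polynomials $m,\beta$ and a deterministic polynomial-time algorithm with the following property. Let $G$ be an $R$-bounded network with at most $n$ vertices, and let $\theta$ be $\kappa$-smooth. Given $n,\kappa,\delta$ and an unlabeled sample of size $m$ and precision $\beta$, the algorithm outputs a reduction $H$ of $G$, with probability at least $1-\delta$ over $\theta$ and the sample.*

**Theorem 2 (Decoding)** *On the same event, the algorithm also outputs two isomorphic vertex-coloured graphs with at most $2nR$ vertices. Any isomorphism between them yields a recoding $\varphi$ from $G$ to $H$ and a polynomial-time decoder. For every $x\in\Omega$, sampled or not, the decoder maps any number within $2^{-\beta}$ of $\log P(x)+c_0$ to $\varphi(x)$. The decoder can be built in quasipolynomial time, and in polynomial time for each fixed bound on the degree of $G$.*

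## 3 AMBIGUITIES AND ASSUMPTIONS

Theorem 2 recovers the state up to a recoding, and one should ask how much a recoding can hide. It can, for instance, rename the states of a sink differently for each value of its parents. Many variables are nevertheless recovered exactly.

**Theorem 3 (Variables)** *Let $\varphi$ be a recoding from $G$ to a reduction $H$ of $G$. Suppose that the closed neighbourhood of $v$ in the moral graph of $G$ is contained in that of no other vertex. Then there are a vertex $w$ of $H$ and a bijection $\pi$ such that $\varphi(x)_w=\pi(x_v)$ for all $x$.*

Lemma 14 treats the remaining variables. It is derived from the invariant of Duarte et al. (2021). The ambiguity it describes resembles the wreath products of Sei et al. (2009) and the surrounded nodes of Jin and Syrgkanis (2024).

The next theorem concerns the cost of dropping the likelihoods, the precision or the isomorphism computation.

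**Theorem 4 (Limits)**

*(a) Take two networks on $n$ binary variables, each with Lebesgue-random parameters and a uniformly random bijective encoding of its states. The laws of $m$ encoded samples, without likelihoods, differ by at most $m^2(2/3)^n$ in total variation.*

*(b) If $G$ has $n$ vertices and all table entries are at least $\eta$, a decoder as in Theorem 2 requires $\beta\ge n-\log_2(n\log(1/\eta))$.*

*(c) If the reduction and the decoder could be built in polynomial time for $R=16$, $\kappa=1$ and $\delta=1/2$, then graph isomorphism would be in RP.*

No lower bound on the strength of dependences is assumed in Theorem 1. A dependence carried by a long path may be far too weak to detect. The proof uses a different fact: for most parameters, each of polynomially many independence constraints is nearly satisfied only if its gradient is also nearly zero. Such near violations do not mislead a test that asks in which directions the distribution is free to move.

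## 4 FINAL REMARKS

Meek's theorem says that a typical distribution has no accidental independences among the given variables. The results here rest on the absence of a wider class of accidents, which lets the numerical values of the likelihood reveal the variables as well.

The algorithm is not a practical one. Its exponent grows quickly with $R$, and it does not apply to likelihoods known only to a few digits or to encodings that merge states. I conjecture that the running time can be made polynomial in the total size of the tables, with no bound on $R$.

## 5 APPENDIX A — PROOF SKETCHES

This section outlines the argument, and Section 6 gives it in full. Let $L$ be the space of sums of functions that each depend on one family. It contains $\log P$.

**Claim 1** *The unlabeled sample determines the restriction of $L$ to the sampled states.*

For typical parameters, the only integer relations of moderate height among the log-likelihoods are those satisfied by every function in $L$. Lattice reduction finds them. This gives a subspace of $\mathbb R^m$ with no preferred basis.

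**Claim 2** *The $0/1$-valued functions in $L$ can be listed in polynomial time.*

They are the solutions of $f^2=f$. Each depends on boundedly many variables, and this fact can be derived from the equations in bounded degree. Linear algebra therefore solves the system in any basis. The list includes every event that fixes the values of a family, along with events that are not wanted.

**Claim 3** *The events belonging to vertices that are sinks in some Markov equivalent graph can be recognized.*

Moving probability between two such events, by changing the sink, keeps the distribution in the model. A linear test leaves only a few other kinds of candidate move, and each of them breaks an independence at a detectable rate.

These vertices are then summed out, which gives an unlabeled sample from a smaller network, and the three steps are repeated. The events collected along the way determine the graph and the decoder.

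## 6 APPENDIX B — PROOFS

Put $k=\lfloor\log_2R\rfloor$ and $N=nR$. A family has at most $k$ vertices, and there are at most $N$ table entries. Fix a topological order of $G$.

A *face* is a subset of a family, and a *facet* is a maximal face. The *cylinder* $[x]_S$ is the event $\{y:y_S=x_S\}$. Let $L=L(G)$ be the span of the indicators of cylinders on faces, so that $\dim L\le N$. Let $\mathcal E=\mathcal E(G)$ be the set of events whose indicators lie in $L$. Events are identified with their indicators.

### 6.1 Principal sets and cylinders

For nonempty $S,T\subseteq V$ define

$$\mu(S)=\#\{v:fa(v)=S\}-\#\{v:pa(v)=S\},$$

$$c(T)=\sum_{S\supseteq T}\mu(S)=\#\{v\in T:T\subseteq fa(v)\}\in\{0,1\}.$$

Two graphs on $V$ are Markov equivalent if and only if they have the same $\mu$, or equivalently the same $c$ (Studený 2005, Studený et al. 2010).

Call $S$ *principal* if $\mu(S)\ne0$. Let $\mathcal S$ be the collection of principal sets, and $\mathcal S(v)$ the collection of those containing $v$. Principal sets are faces, and every facet $F$ has $\mu(F)=c(F)=1$. Thus the faces, and hence $L$, depend only on the Markov equivalence class.

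A vertex is *removable* if it lies in exactly one principal set. Every sink is removable.

**Lemma 5** *Let $v$ be removable, with principal set $S$. Then $G$ is Markov equivalent to the graph obtained from $G-v$ by adding $v$ as a sink with parents $S\setminus\{v\}$. Every other removable vertex of $G$ is removable in $G-v$.*

**Proof** — We have $\mu(S)=c(\{v\})=1$. So for $T\ni v$, both graphs have $c(T)=1$ exactly when $T\subseteq S$. For $T\not\ni v$, the value $c(T)$ depends only on the subgraph induced on $T$. This proves equivalence.

Passing to $G-v$ therefore lowers $\mu(S)$ by one and raises $\mu(S\setminus\{v\})$ by one, the empty set being ignored. Another removable vertex of $S$ now lies only in $S\setminus\{v\}$. Vertices outside $S$ are unaffected. □

Let $V_0=V$, and let $G_j$ be the subgraph of $G$ induced on $V_j$. Let $Z_j$ be its set of removable vertices, and put $V_{j+1}=V_j\setminus Z_j$. The sequence reaches $\emptyset$ within $n$ steps and depends only on $G$. Write $P_j$ for the marginal on $V_j$, and put $L_j=L(G_j)\subseteq L$ and $\mathcal E_j=\mathcal E(G_j)\subseteq\mathcal E$.

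By Lemma 5, $\mathcal M(G_j)$ consists exactly of the distributions

$$P_j(x)=P_{j+1}(x)\prod_S K_S(x_{S\cap Z_j}\mid x_{S\setminus Z_j}),\tag{1}$$

where $P_{j+1}\in\mathcal M(G_{j+1})$, the $K_S$ are arbitrary positive kernels, and $S$ ranges over the principal sets of $G_j$ that meet $Z_j$. With the same range of $S$, on nonempty sets,

$$\mu_{G_j}=\mu_{G_{j+1}}+\sum_S\big(\mathbf 1_{\{S\}}-\mathbf 1_{\{S\setminus Z_j\}}\big).\tag{2}$$

The removals also produce an $R$-bounded network $G'$, Markov equivalent to $G$, in which each $V_j$ is ancestral and induces a graph equivalent to $G_j$.

A *principal cylinder* is a cylinder $A$ on a principal set $S$. Its weight is $\mu(A)=\mu(S)$. The *cylinder graph* of $G$ has these cylinders as vertices, coloured by weight, with an edge between any two that are disjoint. It has at most $2nR$ vertices.

Pairwise intersecting cylinders have a common point, and the principal sets cover $V$. So the maximal independent sets of the cylinder graph are exactly the sets $\{[x]_S:S\in\mathcal S\}$, one for each state $x$.

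**Lemma 6** *Two vertices are twins if and only if they lie in the same principal sets. A reduction of $G$ can be computed from its cylinder graph in polynomial time, and has an isomorphic cylinder graph. Every isomorphism between the cylinder graphs of two networks induces a recoding.*

**Proof** — Call a class of vertices with the same $\mathcal S(v)$ an *atom*. Suppose $u\to v$ have the same other parents and children. The terms $fa(u)=pa(v)$ cancel in $\mu$, and all other terms contain both vertices or neither. So twins lie in one atom.

Conversely, apply Lemma 5 to one whole atom at a time. At each step the principal sets are unions of atoms. The atom of a sink therefore consists of removable vertices with a common principal set $S$, and removing it replaces $S$ by a smaller union of atoms. We obtain an equivalent graph in which each atom is complete, in any order we choose, with common outside parents and children. Hence the atoms are the twin classes.

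Contracting the atoms gives a reduction with the same principal cylinders and weights. The procedure needs only the weights $\mu(S)$ and the numbers

$$r(\mathcal A)=\prod_{v:\,\mathcal S(v)=\mathcal A}r_v\qquad(\emptyset\ne\mathcal A\subseteq\mathcal S).$$

To find these, choose a maximal independent set, corresponding to a state $x$, and identify it with $\mathcal S$. Its colours give $\mu$. The *signature* of a principal cylinder is its set of neighbours in this independent set. For $[y]_S$ the signature is the union of the $\mathcal S(v)$ over $v\in S$ with $y_v\neq x_v$. In particular each $\mathcal S(v)$ is a signature, and $r(\mathcal A)=1$ unless $\mathcal A$ is a signature. The number of principal cylinders with signature contained in $\mathcal A$ is

$$\sum_{S\in\mathcal S}\ \prod_{\mathcal A':\,S\in\mathcal A'\subseteq\mathcal A}r(\mathcal A').$$

This is affine and strictly increasing in $r(\mathcal A)$. Taking the nonempty signatures in order of size determines every $r(\mathcal A)$.

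Finally, an isomorphism of cylinder graphs maps maximal independent sets to maximal independent sets. It thus gives a bijection of states that preserves principal cylinders and their weights. A positive distribution lies in $\mathcal M(G)$ if and only if $P(x)=\prod_{A\ni x}P(A)^{\mu(A)}$ for all $x$, the product being over principal cylinders. So the bijection is a recoding. □

### 6.2 Typical parameters and samples

**Lemma 7** *Suppose all table entries are at least $\eta$. If $f\not\equiv0$ is a sum of functions of at most $d$ variables each, then $P(f\ne0)\ge\eta^d$.*

**Proof** — Use induction on $d$, the case of constant $f$ being clear. Let $v$ be the last variable on which $f$ depends. For some two states $i,i'$ of $v$, the difference $g=f|_{x_v=i}-f|_{x_v=i'}$ is not identically zero. It depends only on earlier variables and is a sum of functions of at most $d-1$ variables. Given earlier values with $g\ne0$, at least one of the two states makes $f\ne0$. Hence $P(f\ne0)\ge\eta P(g\ne0)$. □

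In particular, a cylinder on $d$ variables has probability at least $\eta^d$. The next lemma is the argument of Nisan and Szegedy (1994), for general state spaces.

**Lemma 8** *Every $e\in\mathcal E$ depends on at most $J=kR^k$ variables. Hence $|\mathcal E|\le\nu:=(n+1)^J2^{R^J}$.*

**Proof** — Use the uniform distribution on $\Omega$, and let $\mathrm{Var}_v$ denote variance in the coordinate $v$. The orthogonal (analysis of variance) decomposition of $e$ has no term with more than $k$ variables, so

$$\sum_v\mathbb E\,\mathrm{Var}_v(e)\le k\,\mathrm{Var}(e)\le k/4.$$

If $e$ depends on $v$, apply Lemma 7 with $\eta=1/R$ to a nonzero difference of $e$ in that coordinate. With probability at least $R^{-(k-1)}$, the function $e$ is not constant in $x_v$, and then $\mathrm{Var}_v(e)\ge1/(2R)$. Each such $v$ contributes at least $1/(2R^k)$ to the sum. □

Use the entries $\theta_v(i\mid a)$ with $i\ne0$ as free coordinates. In these coordinates each row has density at most $\rho=\kappa R!$. A *test quadric* is an expression

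$$Q=P(A_1)P(A_2)-P(A_3)P(A_4),$$

where each $A_i$ is an intersection of two members of $\mathcal E$. It is a polynomial in $\theta$, and there are at most $\nu^8$ test quadrics. Set

$$\eta=\frac{\delta}{5\rho N},\qquad \Lambda=\frac{40\rho N^2\nu^8}{\delta},\qquad \gamma=\frac{\eta^{5k}}{\Lambda},\qquad \varepsilon=\frac{\gamma}{60\Lambda}.$$

Choose a polynomial $m$ that is at least $N^2\lceil\eta^{-2k}\log(5N^2/\delta)\rceil$ and at least $\varepsilon^{-2}\log(10\nu^3/\delta)$. Put

$$M=2(N+1)N^N,\qquad h=(m+1)2^mM,$$

and define $\xi$ by $4\sqrt\xi\,(2h+1)^N(2N\rho\eta^{-k})^N=\delta/5$. Both $\log h$ and $\log(1/\xi)$ are polynomially bounded.

**Lemma 9** *With probability at least $1-\delta$, all of the following hold.*

1. *Every table entry is at least $\eta$.*
2. *Every test quadric satisfies $\|\nabla_\theta Q\|_1\le\Lambda|Q|$.*
3. *For every $j$, every integer-valued $z$ on $\Omega$ with $\sum_xz(x)=0$, $\|z\|_1\le h$ and $|\sum_xz(x)\log P_j(x)|<\xi$ satisfies $\sum_xz(x)f(x)=0$ for all $f\in L_j$.*
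4. *No nonzero function in the span of $\{fg:f,g\in L\}$ vanishes at all of $X^1,\dots,X^m$.*
5. *Every intersection of three members of $\mathcal E$ has sample frequency within $\varepsilon$ of its probability.*

**Proof** — We allow failure probability $\delta/5$ for each item, counting failures of items 3 and 4 only when item 1 holds.

*Item 1.* An entry is below $\eta$ with probability at most $\rho\eta$.

*Item 2.* In any one free coordinate $t$, the polynomial $Q$ has degree at most two. If $|\partial_tQ|>(\Lambda/N)|Q|$, then $t$ is within $2N/\Lambda$ of one of its at most two complex roots. This has probability at most $8\rho N/\Lambda$. Sum over the coordinates and the quadrics.

*Item 3.* Let $\theta'$ be the tables of $P$ with respect to $G'$. Then

$$\sum_xz(x)\log P_j(x)=\langle w,\log\theta'\rangle,$$

where $w$ lists the sums of $z$ over the family cylinders, in $G'$, of the vertices of $V_j$, and is zero elsewhere. This integer vector has $\|w\|_\infty\le h$. It vanishes exactly when $z$ is orthogonal to $L_j$. There are at most $(2h+1)^N$ possible vectors $w$.

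Fix $w\ne0$. We can choose a free coordinate $t$ of $\theta'$ along which $\langle w,\log\theta'\rangle$ is a constant plus $a\log t+b\log(s-t)$, with $0<t<s\le1$ and integers $(a,b)\ne(0,0)$. The derivative is

$$\frac{as-(a+b)t}{t(s-t)}.$$

Its absolute value is at least $1$ if $a+b=0$, and otherwise at least $|t-t_0|$ for some $t_0$. So the set of $\theta'$ with $|\langle w,\log\theta'\rangle|<\xi$ has volume at most $4\sqrt\xi$.

The map $\theta'\mapsto\theta$ is a diffeomorphism. Where item 1 holds, all entries of $\theta'$ are at least $\eta^k$. Moving one free coordinate of $\theta'$ at unit speed then moves each $\log P(x)$ at speed at most $\eta^{-k}$, and each conditional probability at speed at most $2\eta^{-k}$. The Jacobian determinant there is at most $(2N\eta^{-k})^N$ in absolute value. The density of $\theta$ is at most $\rho^N$, and the choice of $\xi$ completes the bound.

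*Item 4.* The space has dimension at most $N^2$. As long as a nonzero member vanishes on the points drawn so far, the next point lowers the dimension of the vanishing subspace with probability at least $\eta^{2k}$, by Lemma 7. Split the sample into $N^2$ blocks and take a union bound.

*Item 5.* This follows from Hoeffding's inequality. □

These five statements are assumed until the end of Section 6.6. A function in $L$ is stored as its vector of values on the sample. By item 4, this vector determines the function. Inclusion and disjointness among members of $\mathcal E$ can also be read from these vectors.

### 6.3 Recovering the log-linear space

**Lemma 10** *Let $\tau=\lceil3h/\xi\rceil$. Let $x^1,\dots,x^p$ be any states, with $p\le m+1$. From the numbers $\log P_j(x^i)+c_0$, each given to within $1/(2\tau)$, one can compute in polynomial time a rational basis of $\{(f(x^1),\dots,f(x^p)):f\in L_j\}$.*

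**Proof** — It suffices to find the orthogonal complement $\mathcal N$ of this space. It is the kernel of a $0/1$ matrix with at most $N$ rows. By Cramer's rule it has a basis of integer vectors with $\|z\|_1\le M/2$.

Compute integers $u_i$ within $1$ of $\tau(\log P_j(x^i)+c_0)$, and consider the lattice of vectors

$$\mathbf v(z)=\Big(z,\ \tau\sum_iz_i,\ \sum_iz_iu_i\Big),\qquad z\in\mathbb Z^p.$$

Since $1$ and $\log P_j$ lie in $L_j$, the basis of $\mathcal N$ above gives lattice vectors of length at most $M$.

Conversely, suppose $\|\mathbf v(z)\|\le2^mM$. Then $\sum_iz_i=0$, $\|z\|_1\le h$ and $\tau|\sum_iz_i\log P_j(x^i)|\le2h$. By item 3 of Lemma 9, $z\in\mathcal N$.

The algorithm of Lenstra et al. (1982) computes a reduced basis in polynomial time. By their Proposition 1.12, if a lattice of rank $p$ contains $d$ independent vectors of length at most $M$, then the first $d$ vectors of a reduced basis have length at most $2^{(p-1)/2}M$. Hence the vectors $z$ for which $\mathbf v(z)$ is in the reduced basis and has length at most $2^mM$ form a basis of $\mathcal N$. □

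### 6.4 Listing the events

**Lemma 11** *Given any rational basis of $L_j$ on the sample, one can list $\mathcal E_j$ in polynomial time.*

**Proof** — Drop the index $j$. For $x\in\Omega$, let $q_x(f)=f(x)^2-f(x)$. This is a polynomial on the vector space $L$, and $\mathcal E$ is the set of common zeros of the $q_x$. Put

$$t=(RJ+1)^k+1,\qquad t'=(Rkt+1)^k.$$

These are constants. Let $\mathcal P_d$ be the space of polynomials on $L$ of degree at most $d$. Let $I$ be the span of the products $pq_x$ with $p\in\mathcal P_{t'}$ and $x\in\Omega$. I claim that

$$\text{restriction to }\mathcal E\text{ maps }\mathcal P_{t-1}\text{ onto }\mathbb R^{\mathcal E},\text{ and its kernel in }\mathcal P_t\text{ is }I\cap\mathcal P_t.\tag{3}$$

This statement does not refer to a basis, so we may prove it in coordinates that the algorithm does not know.

Let $\mathcal B$ be the set of states whose support, the set of nonzero coordinates, is a face. The cylinders $[b]_{\mathrm{supp}(b)}$, $b\in\mathcal B$, form a basis of $L$, and their values on $\mathcal B$ form a unitriangular matrix. So the values $y_b=f(b)$ are linear coordinates on $L$.

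For $U\subseteq V$, let $\mathcal B_U$ consist of the members of $\mathcal B$ supported in $U$. Then $|\mathcal B_U|\le(R|U|+1)^k$. If $x$ is supported in $U$, then $q_x$ involves only the coordinates in $\mathcal B_U$. Each $g\in\{0,1\}^{\mathcal B_U}$ is the list of values of a unique $f_g\in L$ that depends only on $U$. Define

$$\chi_{U,g}=\prod_{b:\,g_b=1}y_b\prod_{b:\,g_b=0}(1-y_b).$$

For $e\in\mathcal E$, let $U(e)$ be the set of variables on which $e$ depends, and put $\chi_e=\chi_{U(e),e}$. By Lemma 8, $\chi_e\in\mathcal P_{t-1}$.

For $e'\in\mathcal E$, the value $\chi_e(e')$ is $1$ if setting the variables outside $U(e)$ to zero turns $e'$ into $e$, and is $0$ otherwise. In the first case either $e'=e$ or $U(e)\subsetneq U(e')$. So the matrix $(\chi_e(e'))$ is unitriangular, and the $\chi_e$ restrict to a basis of $\mathbb R^{\mathcal E}$. This proves the first half of (3).

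Write $\equiv$ for congruence modulo $I$, and let $|U|\le kt$. Since $q_b=y_b^2-y_b$, every polynomial $p$ of degree at most $t'+2$ in the coordinates $\mathcal B_U$ satisfies

$$p\equiv\sum_gp(g)\chi_{U,g}.\tag{4}$$

If $f_g\notin\mathcal E$, choose $x$ supported in $U$ with $q_x(f_g)\ne0$. Then

$$0\equiv q_x\chi_{U,g}\equiv q_x(f_g)\chi_{U,g}.$$

So only the terms with $f_g\in\mathcal E$ remain in (4). Applying (4) to the $\chi_e$ with $U(e)\subseteq U$ expresses them in those remaining terms, by a unitriangular matrix. Inverting it shows that each $\chi_{U,g}$ is congruent to a combination of the $\chi_e$.

A monomial of degree at most $t$ involves only the coordinates $\mathcal B_U$ for some $|U|\le kt$. Thus every $p\in\mathcal P_t$ is congruent to a combination of the $\chi_e$. If $p$ vanishes on $\mathcal E$, that combination is zero. Since $I$ vanishes on $\mathcal E$, this proves (3).

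It remains to compute. The $q_{X^i}$ span all the $q_x$. Indeed, if a linear functional $\psi$ annihilates every $q_{X^i}$, then $x\mapsto\psi(q_x)$ lies in the span of products of two members of $L$ and vanishes on the sample. By item 4 of Lemma 9 it vanishes everywhere. We can therefore compute $I$ and $\mathcal P_t/(I\cap\mathcal P_t)\cong\mathbb R^{\mathcal E}$ by rational linear algebra in dimension $N^{O(t')}$.

Now use the eigenvalue method for polynomial systems (see Möller and Stetter 1995). Every class in the quotient has a representative in $\mathcal P_{t-1}$, so we can compute the matrix of multiplication by the linear form $f\mapsto f(X^i)$. On $\mathbb R^{\mathcal E}$ this operator is diagonal, with entries $e(X^i)\in\{0,1\}$.

Split the quotient into joint eigenspaces for $i=1,\dots,m$ in turn. There are never more than $\nu$ nonzero pieces, and each is the kernel of an explicit matrix of polynomial size. The final patterns of eigenvalues are the vectors $(e(X^i))_i$ for $e\in\mathcal E$. □

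### 6.5 Recognizing the removable vertices

In this subsection faces, families, parents and principal sets refer to $G_j$. Call $(E,E')$ an *exchange pair* if $E$ and $E'$ are distinct cylinders on one facet $F$, and the set $\Delta$ of coordinates where they differ meets no other facet.

Changing the coordinates in $\Delta$ gives a bijection $y\mapsto y'$ from $E$ to $E'$. For $f\in L_j$, the difference

$$\lambda_{E,E'}(f)=f(y')-f(y)$$

does not depend on $y\in E$. In particular,

$$P(E')/P(E)=\exp\lambda_{E,E'}(\log P_j+c_0).\tag{5}$$

**Lemma 12** *Disjoint nonempty events $E,E'\in\mathcal E_j$ form an exchange pair if and only if there is a linear functional $\lambda$ on $L_j$ with*

$$\lambda(A)=\mathbf 1[E'\subseteq A]-\mathbf 1[E\subseteq A]\qquad\text{for all }A\in\mathcal E_j.\tag{6}$$

*In that case $\lambda=\lambda_{E,E'}$.*

**Proof** — Take an exchange pair and $A\in\mathcal E_j$. If $\lambda_{E,E'}(A)=1$, then $A$ contains $E'$ and misses $E$. The value $-1$ is symmetric. If the value is $0$, then $A$ contains $E$ if and only if it contains $E'$. So (6) holds, and it determines $\lambda$ because $\mathcal E_j$ spans $L_j$.

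Conversely, assume (6), and choose $x\in E$ and $x^*\in E'$. The cylinders on a face partition $\Omega$, and $\lambda(\Omega)=0$. So $E$ lies in a single cylinder on that face if and only if $E'$ does. Call the face *fixed* in that case. For a function $f$ of a fixed face, $\lambda(f)=f(x^*)-f(x)$. For a function of any other face, $\lambda(f)=0$.

Let $\Delta$ be the set of $v$ such that $\{v\}$ is fixed and $x_v\ne x^*_v$. A face meeting $\Delta$ carries a function on which $\lambda$ is nonzero, so it is fixed. On a fixed face, $x$ and $x^*$ differ exactly at the vertices of $\Delta$.

Let $F$ be the union of the faces meeting $\Delta$. Then $E\subseteq[x]_F$ and $E'\subseteq[x^*]_F$. For $y\in[x]_F$, let $y'$ be $y$ with its coordinates in $\Delta$ replaced by those of $x^*$. Checking one face at a time gives $\lambda(f)=f(y')-f(y)$ for all $f\in L_j$. Since $\lambda(E)=-1$ and $\lambda(E')=1$, we get $y\in E$ and $y'\in E'$. Thus $\Delta\ne\emptyset$, $E=[x]_F$ and $E'=[x^*]_F$.

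A mixed difference in all the coordinates of $F$ annihilates every function of a set that does not contain $F$. A suitable such difference does not annihilate $[x]_F$. Since $[x]_F\in L_j$, the set $F$ is a face. It is therefore the only facet meeting $\Delta$. □

Call an exchange pair a *sink pair* if $\Delta\subseteq Z_j$. A principal set that contains a removable vertex is the only facet containing that vertex. So the sink pairs are exactly the pairs of distinct cylinders on one of the sets $S$ in (1) that agree on $S\setminus Z_j$.

For an exchange pair, consider the path of distributions

$$P^{(t)}=(1+ts)P,\qquad s=P(E)\mathbf 1_{E'}-P(E')\mathbf 1_E.$$

A dot denotes the derivative at $t=0$. Thus $\dot P(A)=P(E)P(A\cap E')-P(E')P(A\cap E)$.

**Lemma 13** *For a sink pair, every test quadric satisfies $|\dot Q|\le2\Lambda|Q|$. For any other exchange pair, some test quadric built from $\mathcal E_j$ has $Q=0$ and $|\dot Q|\ge\gamma$. Consequently the sink pairs can be found from $\mathcal E_j$ in polynomial time.*

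**Proof** — For a sink pair, the path changes one row of one kernel in (1). Applying (1) at stages $j,j-1,\dots,0$ shows that $P^{(t)}\in\mathcal M(G)$ for small $t$. Since $|s|\le1$, every table entry of $G$ moves at speed at most $2$. The chain rule and item 2 of Lemma 9 give the first statement.

Now suppose some $v\in\Delta$ is not removable. All principal sets containing $v$ lie in $F$. Choose $T$ maximal among those different from $F$. Then $c(T)=\mu(F)+\mu(T)\ne1$, so $c(T)=0$.

Let $w$ be the last vertex of $T$. The set $B=T\setminus fa(w)$ is nonempty and precedes $w$, so $X_w$ is independent of $X_B$ given $X_{pa(w)}$. Put $W=fa(w)\cup B$, choose $y\in E$, and let $A_1=[y]_W$. Choose another state of $w$ and another configuration of $B$. Let $A_2$ be the cylinder obtained from $A_1$ by making both changes, and let $A_3,A_4$ be those obtained by making one change. Each is the intersection of a cylinder on $T$ and a cylinder on $fa(w)$. They define a test quadric with $Q=0$.

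Since $\{w\}\cup B\subseteq F$, the event $E$ meets only $A_1$ among the four. Since $v\in W$, the event $E'$ misses $A_1$. Therefore

$$\dot P(A_1)\le-\eta^{3k},\qquad \dot P(A_3)\ge0,\qquad\dot P(A_4)\ge0.$$

If $E'$ also misses $A_2$, then $\dot Q\le\dot P(A_1)P(A_2)\le-\eta^{5k}$, as required.

The event $E'$ meets $A_2$ for at most one choice of the two changes. So the only remaining case is that there is a single choice and $E'$ meets $A_2$. Then $w$ is binary and belongs to $\Delta$. Hence $W\subseteq F$, $E\subseteq A_1$ and $E'\subseteq A_2$, which gives

$$\dot Q=P(E)P(E')\,Q^*,\qquad Q^*=P(A_1)P(\Omega)-P(A_2)P(\Omega).$$

The expression $Q^*$ is a test quadric. In the table of $w$ in $G$, raise the probability of $y_w$ at unit speed in every row. All other vertices of $W$ precede $w$, so $P(A_1)$ increases at speed $P([y]_{W\setminus\{w\}})\ge\eta^{2k}$, while $P(A_2)$ decreases. Thus $\|\nabla Q^*\|_1\ge\eta^{2k}$. Item 2 of Lemma 9 gives $|Q^*|\ge\eta^{2k}/\Lambda$, and so $|\dot Q|\ge\eta^{4k}/\Lambda\ge\gamma$.

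For the algorithm, find the exchange pairs by solving the linear systems (6). Estimate $Q$ and $\dot Q$ by substituting sample frequencies. By item 5 of Lemma 9, the errors are at most $4\varepsilon$ and $20\varepsilon$. Accept a pair if the estimates satisfy $|\dot Q|\le2\Lambda|Q|+\gamma/2$ for all test quadrics built from $\mathcal E_j$. Since $8\Lambda\varepsilon+20\varepsilon<\gamma/2$, exactly the sink pairs are accepted. □

### 6.6 The algorithm and the decoder

**Proof of Theorem 1** — Stage $j$ begins with approximations to $\log P_j(X^i)+c_0$. Compute $L_j$ by Lemma 10. If it has dimension one, then $V_j=\emptyset$ and the stages end. Otherwise compute $\mathcal E_j$ by Lemma 11 and the sink pairs by Lemma 13.

The sink pairs group the events occurring in them into classes. Each class consists of the cylinders on a set $S$ in (1) that share their values on $S\setminus Z_j$. Its union is a cylinder on $S\setminus Z_j$. Record weight $+1$ for each member of each class, and weight $-1$ for the union of each class.

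By (1),

$$\log P_{j+1}(X^i)=\log P_j(X^i)+\sum_{E\ni X^i}\log\Big(1+\sum_{E'}\frac{P(E')}{P(E)}\Big),$$

where $E$ ranges over members of classes and $E'$ over the other members of the class of $E$. The ratios are given by (5). This supplies the input for stage $j+1$.

To control the error, choose sample points whose evaluations form a basis of the dual of $L_j$. The functional $\lambda_{E,E'}$ is a difference of two evaluations, so by Cramer's rule its coefficients in this basis are at most $2N^N$ in absolute value. The function $\log(1+\sum_ie^{u_i})$ is $1$-Lipschitz in the maximum norm. One stage, including rounding, thus multiplies the error bound by at most $4N^{N+2}$. A polynomial

$$\beta\ge\log_2(2\tau)+n\log_2(4N^{N+2})$$

keeps the error within the tolerance of Lemma 10 at every stage.

At the end, add the recorded weights of equal events, and discard $\Omega$ and all events of total weight zero. By (2), what remains is the list of principal cylinders of $G$ with their weights. Disjointness is read from the sample, so we have the cylinder graph. Lemma 6 gives a reduction $H$.

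All steps take polynomial time on the event of Lemma 9. The algorithm is stopped if it exceeds that time bound. □

**Proof of Theorem 2** — Output the cylinder graph just found and the cylinder graph of $H$. By Lemma 6 they are isomorphic, and any isomorphism induces a recoding $\varphi$.

Given the value belonging to a state $x$, apply Lemma 10 with $j=0$ to $X^1,\dots,X^m,x$. This works for every $x$, since item 3 of Lemma 9 concerns all states. Each function in $L$ is determined by its values on the sample, so we learn which principal cylinders contain $x$. Their images under the isomorphism intersect in the single state $\varphi(x)$.

An isomorphism can be found in quasipolynomial time (Babai 2016). If $G$ has degree at most $D$, each vertex lies in at most $2(D+1)$ principal sets, and the cylinder graph has degree at most $2k(D+1)R$. For graphs of bounded degree an isomorphism can be found in polynomial time (Luks 1982). □

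### 6.7 Recodings and limits

In a network without twins, write $u\preceq v$ if $\mathcal S(u)\subseteq\mathcal S(v)$. This is a partial order.

**Lemma 14** *Let $\varphi$ be a recoding between networks $G$ and $H$ without twins. For each state $x$ there is a bijection $\sigma_x$ between their vertices, preserving $\mu$ and the numbers of states, with these properties.*

*(i) Changing $x$ at $v$ alone changes $\varphi(x)$ at $\sigma_x(v)$, and otherwise only at vertices below $\sigma_x(v)$.*

*(ii) Changing $x$ at $u$ alone does not change $\sigma_x(v)$ unless $u\succ v$.*

**Proof** — The first step is the argument of Duarte et al. (2021). For a positive distribution $p$ on $\Omega$, the unique maximizer of $\sum_xp(x)\log P(x)$ over $\mathcal M(G)$ is

$$P(x)=\prod_vp(x_v\mid x_{pa(v)})=\prod_{A\ni x}p(A)^{\mu(A)}.$$

A recoding commutes with this map. Homogenize with a power of $p(\Omega)$. The linear forms $p(A)$ of distinct nonempty events are not proportional, so unique factorization shows that $\varphi$ preserves principal cylinders and their weights.

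The cylinders containing $x$ thus correspond to those containing $\varphi(x)$. The count in Lemma 6 shows that this correspondence is induced by a unique bijection $\sigma_x$ of vertices. It preserves $\mu$, the order and the numbers of states.

A state differs from $x$ only at vertices $u\preceq v$ exactly when it lies in $[x]_S$ for all principal $S\not\ni v$. So $\varphi$ maps this set of states onto the corresponding set for $\varphi(x)$ and $w=\sigma_x(v)$. The image determines $w$. Hence $\sigma_y(v)=w$ for every $y$ in the set, which proves (ii) for $u\preceq v$.

For (i), let $y$ differ from $x$ only at $v$. It remains to show that $\varphi(y)_w\ne\varphi(x)_w$. Otherwise we could pass from $\varphi(x)$ to $\varphi(y)$ by changing single coordinates strictly below $w$. The preimages stay in the set above. By the preceding paragraph applied to $\varphi^{-1}$, each step changes them only strictly below $v$. This contradicts $y_v\ne x_v$.

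Finally, let $u$ and $v$ be incomparable. Let $x^u,x^v,x^{uv}$ be obtained from $x$ by changing one coordinate or both. Apply (i) along the route through $x^v$. The maximal coordinates at which $\varphi(x)$ and $\varphi(x^{uv})$ differ are exactly $\sigma_x(v)$ and $\sigma_{x^v}(u)$. Along the route through $x^u$, they are $\sigma_x(u)$ and $\sigma_{x^u}(v)$. Since $\sigma_x(v)\ne\sigma_x(u)$, we get $\sigma_x(v)=\sigma_{x^u}(v)$. □

**Proof of Theorem 3** — The closed moral neighbourhood of a vertex is the union of its principal sets. So $v$ has no twin, and it is maximal in the order after twins are merged. By Lemma 14(ii), $w=\sigma_x(v)$ does not depend on $x$. By (i), changing any other coordinate leaves $\varphi(x)_w$ fixed, and changing $x_v$ changes it. The vertices $v$ and $w$ have equally many states. □

**Proof of Theorem 4** — (a) Under Lebesgue measure, $\mathbb E\sum_xP(x)^2=(2/3)^n$. For either network, some state is repeated with probability at most $\binom m2(2/3)^n$. Given that none is repeated, the encoded sample is a uniformly random sequence of distinct labels.

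(b) At least $2^n$ log-probabilities lie in an interval of length $n\log(1/\eta)$. Two of them are within $2^{1-n}n\log(1/\eta)$ of each other. The decoder requires that they be at least $2^{1-\beta}$ apart.

(c) To a simple graph $\Gamma$ with at least two vertices, associate a binary network. It has a root $s$, a variable $u$ with parent $s$ for each vertex, and a variable $e$ with parents $s,u,u'$ for each edge $e=uu'$. This network is $16$-bounded. Its principal sets are those of the forms

$$\{s\},\qquad\{s,u\},\qquad\{s,u,u'\},\qquad\{s,u,u',e\},$$

with $e=uu'$ an edge, and it has no twins.

Given $\Gamma_0$ and $\Gamma_1$, simulate a distribution with uniformly random rows that follows the network of $\Gamma_i$ when $s=i$. Sampling and evaluating log-probabilities to polynomial precision take polynomial time, apart from an event of exponentially small probability. If the graphs are isomorphic, this is a relabeled copy of a Lebesgue-random distribution on the network of $\Gamma_0$. So we can build $H$ and a decoder with constant probability.

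For $i=0,1$, choose a state $x$ with $s=i$. Decode it, and decode each state obtained by flipping one vertex variable. By Lemma 14(i), the greatest coordinate that changes reveals the image of that vertex of $\Gamma_i$ in $H$. Both resulting maps preserve principal sets, so composing one with the inverse of the other gives an isomorphism from $\Gamma_0$ to $\Gamma_1$. Accept only after checking that it is one. □
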